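# The number of options needed for semistatic super-replication on illiquid markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study super-replication with at most $L$ calls, of freely chosen strikes and terminal maturity, in a market with a fixed number $N\ge2$ of periods and a nondegenerate volatility band. A stock trade of value $\beta$ costs $\kappa|\beta|+\Lambda|\beta|^q$, where $q>1$ and $0\le\Lambda\le1$. We determine the order of the largest loss caused by the restriction to $L$ calls, over all 1-Lipschitz payoffs and all arbitrage-free call prices. It is $\min\{1,\Lambda^{-1/q}/L\}$ if $\kappa$ is below an explicit threshold, and $1/L$ otherwise. Below the threshold and for $\Lambda=0$, the loss for one fixed payoff tends to zero arbitrarily slowly for suitable call prices.

*2020 Mathematics Subject Classification:* Primary 91G20; Secondary 49Q22, 60G42.

*Key words and phrases:* super-replication, illiquidity, volatility uncertainty, sparse static hedge.

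## 1. Introduction

A semistatic hedge combines trading in a stock with a position in options that is held to maturity. Pricing-hedging dualities for such hedges were obtained by Beiglböck, Henry-Labordère and Penkner [5] without frictions, and by Dolinsky and Soner [8] and Cheridito, Kupper and Tangpi [6] with transaction costs. Rygiel [11] added static options to the model of Bank, Dolinsky and Gökay [1], in which costs are convex and returns lie in a volatility band. Each portfolio in [11] contains finitely many options, but the duality does not say how many are needed for a given accuracy.

We answer this question up to constant factors. With quadratic costs $\Lambda\beta^2$, $0<\Lambda\le1$, a small error $\varepsilon$ for a 1-Lipschitz payoff requires in the worst case a number of calls of order $1/(\varepsilon\sqrt\Lambda)$. With zero or small proportional costs there is no bound at all.

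The closest quantitative results concern frictionless markets without a volatility band. Bäuerle and Schmithals [2] found the speed of convergence of price bounds for equidistant strikes, two maturities and regular payoffs; see also [9, 10]. Bayraktar, Zhang and Zhou [4] proved existence and duality theorems under volatility constraints. For quadratic price impact, Bayraktar, Deng, Huang and Norgilas [3] showed that finite option portfolios approach the optimal price, and gave rates in the impact parameter. The selection of a few options was studied for variance-optimal hedging in [7]. To our knowledge, neither the dependence of the number of options on liquidity nor the absence of a rate was known. Our lower bounds hold even when the strikes are chosen with knowledge of the payoff and of all prices.

Section 2 constructs the discrete models behind the lower bounds. Section 3 shows how to compress an arbitrary super-hedge and completes the proofs.

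Fix $N\ge2$ and $0\le\underline\sigma<\overline\sigma<\infty$. The market consists of the following instruments.

- A savings account with zero interest.
- A stock with price path in
$$\Omega=\{(S_0,\dots,S_N):S_0=1,\ \underline\sigma\le|\ln(S_n/S_{n-1})|\le\overline\sigma\},$$
and natural filtration $(\mathcal F_n)$. A trade of value $\beta$ costs
$$g(\beta)=\kappa|\beta|+\Lambda|\beta|^q,\qquad \kappa\ge0,\quad q>1,\quad 0\le\Lambda\le1.$$
- Calls of all strikes with maturity $N$, priced by a probability measure $\mu$. The portfolio $f(s)=\nu_0+\sum_{i=1}^L\nu_i(s-K_i)^+$ costs $\mu(f)=\int f\,d\mu$.

Let $\beta_n$ be the $\mathcal F_n$-measurable value of the stock bought at time $n$, and put $R_n=S_N/S_n-1$. As in [1, 11], the final position is marked to market. Thus $(f,\beta)$ super-replicates a payoff $\Phi$ if
$$f(S_N)+\sum_{n=0}^{N-1}\big(\beta_nR_n-g(\beta_n)\big)\ge\Phi\quad\text{on }\Omega.\tag{1}$$

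**Definition 1.1.** The price $p^\mu(\Phi)$ is the infimum of $\mu(f)$ over all pairs satisfying (1). The price $p^\mu_L(\Phi)$ is the same infimum over pairs in which $f$ contains at most $L$ calls.

For a probability measure $\mathbb P$ on $\Omega$ write $\alpha_n=\mathbb E_{\mathbb P}[R_n\mid\mathcal F_n]$.

**Definition 1.2.** The measure $\mathbb P$ is *consistent* if $|\alpha_n|\le\kappa$ a.s. for all $n$. The law $\mu$ is *arbitrage-free* if it is the law of $S_N$ under a consistent measure. The *worst-case loss* is
$$E_L=\sup\big(p_L^\mu(\Phi)-p^\mu(\Phi)\big),$$
where $\mu$ is arbitrage-free and $\Phi$ is 1-Lipschitz for the maximum norm.

Put $\kappa^*=e^{(N-1)\overline\sigma}-1$. Throughout, $C$ denotes a positive constant that depends only on $N,\underline\sigma,\overline\sigma,\kappa,q$ and may change from line to line. We write $A\asymp B$ if $B/C\le A\le CB$.

**Theorem 1.3.** *For all $L\ge1$ and $0\le\Lambda\le1$, with $0^{-1/q}=\infty$,*
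$$E_L\asymp\begin{cases}\min\{1,\ \Lambda^{-1/q}/L\}&\text{if }\kappa<\kappa^*,\\ 1/L&\text{if }\kappa\ge\kappa^*.\end{cases}$$

For fixed $\mu$ and $\Phi$, the prices $p_L^\mu(\Phi)$ decrease to $p^\mu(\Phi)$ by definition. The next theorem shows that this convergence can be arbitrarily slow.

**Theorem 1.4.** *Let $\Lambda=0$ and $\kappa<\kappa^*$. There are a date $m<N$ and a nonnegative, continuous, piecewise linear function $\Phi$ of $S_m$ with the following property. For every sequence $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots$ tending to $0$, there is an arbitrage-free $\mu$ such that*
$$p_L^\mu(\Phi)-p^\mu(\Phi)\ge\varepsilon_L/C\qquad\text{for all }L\ge1.$$
*If $\underline\sigma=0$, then $\Phi$ can be taken to be a call with maturity $m$.*

For comparison, without costs and without a band, a call with maturity $m$ is hedged optimally by a single call with maturity $N$ and the same strike.

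The laws in our lower bounds are atomic. We make no claim about rates for smooth densities or about the dependence of $C$ on $N$. Both theorems are proved in Section 3.

## 2. Discrete models

In this section $\kappa<\kappa^*$. The idea is as follows. In a consistent model, high terminal prices must be balanced by low prices reachable from the same node. We arrange that this uses up the whole mass of one low atom, the *reserve*. Splitting atoms that lie between the hedger's strikes frees a little of the reserve. A freed amount of order $t$ then changes the expected payoff by an amount of order one, and $t$ may be arbitrarily small.

Put $u=e^{\overline\sigma}$, $v=e^{\underline\sigma}$ and $c=1+\kappa$. Define $k\in\{1,\dots,N-1\}$ by $u^{k-1}\le c<u^k$, and set
$$m=N-k,\qquad U=u^k,\qquad V=v^k,\qquad d=u^{k-1}/v,\qquad\gamma=c-1/U.$$
The set $\mathcal D$ of possible values of $S_N/S_m$ satisfies
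$$[1/U,1/V]\cup[V,U]\subset\mathcal D\subset[1/U,d]\cup[V,U].\tag{2}$$
We distinguish *Case I*, $V\le c$, from *Case II*, $c<V$. Case I holds whenever $\underline\sigma=0$. In Case II we have $v>1$ and $d<V$.

For a number $\tau\ge1$, chosen below, we use the coordinates
$$x=\tau u^{-m}S_m,\qquad y=\tau u^{-m}S_N.$$
A pair $(x,y)$ is *feasible* if $0<x\le\tau$ and $y/x\in\mathcal D$. Every path gives a feasible pair.

In Case I let $b=v/(uU)$ and $\mathcal B=(0,\tau b]$. In Case II let $b=d/U^2$ if $k\ge2$, let $b=\max\{d/U^2,v^2/u^3\}$ if $k=1$, and put $\mathcal B=(0,\tau b]\cup\{\tau d\}$. Note that $b<V/U^2$ in Case II. A *background pair* is one with $x\le\tau/(uv)$ and $y\in\mathcal B$.

**Lemma 2.1.** *Let $\pi$ be a countably supported probability measure on feasible pairs with $x>\tau v/u$, and suppose that $\int y\,d\pi\ge c\int x\,d\pi$. Then there is a measure on $\Omega$ under which:*

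1. *The pair $(x,y)$ has law $\omega\pi+(1-\omega)\pi'$, where $\omega\ge1/C$ and $\pi'$ is carried by finitely many background pairs. Both $\omega$ and $\pi'$ depend on $\pi$ only through $\int y\,d\pi$.*
2. *We have $|\alpha_n|\le\kappa$ for $n\ne m$, and $|\alpha_m|\le\kappa$ on the background. Off the background, the law of $y$ given $\mathcal F_m$ is $\pi(\,\cdot\mid x)$.*

*Proof.* We first define an *exit* from a state at a time $n\le m$. If $k=1$, the remaining gross returns are $v^{\pm1}$, with martingale probabilities. If $k\ge2$, they are deterministic: they alternate between $v$ and $1/v$, ending with $v$ at time $m+1$, and equal $1/u$ afterwards. Along an exit, $1+\alpha_j\in[u^{1-k},1]\subset[1-\kappa,1]$.

Start at $S_0=1$. At each of the steps $1,\dots,m-1$, either move by the factor $u$ and continue, or move by $1/u$ and exit. At step $m$, either draw $(x,y)$ from $\pi$ and follow a fixed path realizing this pair, or move down. In Case I the down move is by $1/u$ and is followed by an exit. In Case II it is by $1/v$ and is followed by $S_N/S_m\in\{U,1/U\}$ with mean one.

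Choose the branching probabilities backwards in time so that $\alpha_n=\kappa$ at each branching point. This is possible because the conditional mean of $S_N$ lies in $(cS_n,u^N]$ on the upper branch. On the lower branch it is at most $S_n/u$ in Case I and $S_n/v$ in Case II. The same bounds show that each upper branch has probability at least $1/C$. For $n>m$, the bound $|\alpha_n|\le\kappa$ is automatic since $u^{k-1}\le c$.

Every exit has $x\le\tau/u^2$. An exit at time $m$ has $y\le\tau v/(uU)$. An earlier exit has $y\le\tau v^2/u^3$ if $k=1$, and $y\le\tau/(u^2U)$ if $k\ge2$. The last down move in Case II gives $x=\tau/(uv)$ and $y\in\{\tau d,\tau d/U^2\}$. So all pairs not drawn from $\pi$ are background pairs. ∎

We now fix the parameters of the construction. The number $t_0>0$ is a sufficiently small constant, and $0\le t\le t_0$.

*Case I.* Let $\tau=1$, $Q=U$ and $c_t=c+t$. Choose
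$$\max\{v/u,c/U\}<a_1<a_0<x_-<K<1,$$
and require $c+t_0<Ua_1$. Put $J^*=[x_-,K]$ and $\psi(x)=(x-K)^+/(1-K)$.

*Case II.* Let $Q=V$ and $c_t=c$. Choose $\tau>1$ such that
$$\tau b<V/U^2,\qquad\tau v/u<1,\qquad V(\tau-1)\le V-c.\tag{3}$$
Fix $x_+\in(1,\tau)$, and put $J^*=[1,x_+]$ and $z=Vx_+$. For $K<1$ close to $1$ set
$$z'=VK,\qquad r=\frac{\gamma(V-c)K}{cK-1/U},\qquad\phi(x)=\frac{z'-cx}{z-cx}\quad(x<z/c).$$
Then $\phi$ is decreasing and $V-c<r<z-c$. Define $\xi_t$ by
$$\phi(\xi_t)=\frac{r+t}{z-c+t}.\tag{4}$$
It is continuous and strictly decreasing in $t$. We have $\xi_0<K$, because $\phi(K)<(V-c)/(z-c)$. Also $\xi_0\to1$ as $K\uparrow1$. Fix $K$ so that $\xi_0>\tau v/u$ and $z'>\tau bU^2$; in particular $z'>\tau d$. Put $x_-=z'/U$, so that $x_-<\xi_0$. Let $\psi$ be a continuous piecewise linear function with values in $[0,1]$, equal to $1$ near $\xi_0$ and to $0$ outside $[x_-,K]$. We require $\psi(\xi_t)=1$ and $\xi_t>\tau v/u$ for $t\le t_0$.

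In both cases $\tau/(uv)<x_-$, and $\psi=0$ on $J^*$. Fix a compact interval $J$ of positive length in the interior of $J^*$.

A *family of blocks* is a finite or countable family of disjoint intervals $I_j=(x_j-\ell_j,x_j+\ell_j)\subset J$. No constant below depends on this family or on $t$. Let $\mathcal X$ be the set of midpoints and endpoints of the blocks. Let $\mathcal Z$ consist of the points $Q(x_j\pm\ell_j)$, together with $z$ in Case II.

For $x\in J^*$ outside the blocks put $\zeta(x)=Qx$. On $I_j$ put $\zeta=U(x_j-\ell_j)$ in Case I and $\zeta=V(x_j+\ell_j)$ in Case II. Define
$$F_t(x)=\frac{\zeta(x)-c_t}{\zeta(x)-cx},\qquad H_t(x)=\gamma xF_t(x).$$
Note that $0<F_t\le1$ in Case I and $F_t\ge1$ in Case II.

**Lemma 2.2.** *Let $\hat x\in\mathcal X$ and $x\in J^*$. Then $F_t(x)\le F_t(\hat x)+C|x-\hat x|$, and $F_t(x)\le F_t(\hat x)$ if $x\le\hat x$. Moreover,*
$$\tfrac12H_t(x_j-\ell_j)+\tfrac12H_t(x_j+\ell_j)-H_t(x_j)\asymp\ell_j.\tag{5}$$

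*Proof.* The function $\bar F_t(x)=(Qx-c_t)/((Q-c)x)$ is increasing and $C$-Lipschitz, and
$$\bar F_t(x)-F_t(x)=\frac{(Qx-\zeta(x))(c_t-cx)}{(Q-c)\,x\,(\zeta(x)-cx)}.\tag{6}$$
This difference is nonnegative, vanishes outside the blocks, and is of order $\ell_j$ at $x_j$. Since $x\bar F_t(x)$ is affine, (5) follows. The first inequality follows as well, because $F_t$ is $C$-Lipschitz on $I_j$ and $|x-x_j|\ge\ell_j$ outside $I_j$.

In Case I, $F_t$ is nondecreasing, which gives the second inequality. In Case II, $F_t\le\bar F_t$ and $F_t$ increases on each block, so it suffices to show that $\bar F_t(x_j-\ell_j)\le F_t(x_j)$. By (3) and (6),
$$\bar F_t(x_j)-F_t(x_j)\le\frac{c\ell_j}{(V-c)x_j^2}\le\bar F_t(x_j)-\bar F_t(x_j-\ell_j).\qquad∎$$

From now on $t>0$. We define a static payoff $h_t$ and a stock position $\lambda_t$. In both cases put
$$h_t=0\text{ on }\mathcal B,\qquad h_t(y)=c_t-y\text{ on }\mathcal Z\cup\{1/U\},\qquad h_t(\hat x/U)=H_t(\hat x)\text{ for }\hat x\in\mathcal X,$$
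$$\lambda_t=F_t\text{ on }J^*,\qquad\lambda_t=1\text{ on }(K,1].$$
In Case I also put
$$h_t(a_0/U)=0,\qquad h_t(c+s)=(t-s)^+\quad(0<s\le t_0).$$
In Case II also put
$$\lambda_t(x)=\max\Big\{\frac{z-c+t\psi(x)}{z-cx},\ \frac{r+t\psi(x)}{z'-cx}\Big\}\quad\text{on }[x_-,K],\tag{7}$$
$$h_t(z')=-r,\qquad h_t(\xi_s/U)=t+\gamma\xi_s\lambda_t(\xi_s)\quad(0<s\le t_0).$$
Elsewhere $\lambda_t=0$. The points listed for $h_t$ are distinct, and they form a set $\mathcal Y$ that does not depend on $t$. For $y\in\mathcal Y$ write
$$W_t(x,y)=h_t(y)+\lambda_t(x)(y-cx)-t\psi(x).$$

Our models are assembled from *links* $(x;y_1,y_2)$, with node $x$, low point $y_1$ and high point $y_2$. The *pairs* of such a link are $(x,y_1)$ and $(x,y_2)$. We use three kinds.

- The *block links* are $(\hat x;\hat x/U,\zeta(\hat x))$ for $\hat x\in\mathcal X$.
- The *reserve links* are $(1;1/U,y)$ for $y\in\mathcal Z$, together with $(1;1/U,c+t)$ in Case I and $(K;1/U,z')$ in Case II.
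- The *switch links* are $\mathsf S_t^i=(a_i;a_0/U,c+t)$, $i=0,1$, in Case I. In Case II they are $\mathsf S_t^0=(\xi_t;\xi_t/U,z)$ and $\mathsf S_t^1=(\xi_t;\xi_t/U,z')$.

Since $Vu/v\le U$, every link satisfies
$$\tau v/u<x\le\tau,\qquad y_1/x\in[1/U,1/V],\qquad y_2/x\in[V,U].$$
Its pairs are therefore feasible. Moreover $cx-y_1\ge1/C$ for all links, and $y_2-cx\ge1/C$ for all links except $(1;1/U,c+t)$.

**Lemma 2.3.** *If $t_0$ is small enough, the following hold.*

1. *$W_t\ge0$ at every feasible pair with $y\in\mathcal Y$.*
2. *$W_t=0$ at the background pairs and at the pairs of the links above. At the pairs of $\mathsf S_s^0$ we have $W_t=0$ if $s\ge t$, and $W_t\le Ct$ if $s<t$.*
3. *$0\le\lambda_t\le C$. If $\hat x$ is the node of a link or $\hat x\le\tau/(uv)$, then $\lambda_t(x)\le\lambda_t(\hat x)+C|x-\hat x|$ for all $x\in(0,\tau]$.*

*Proof.* Consider assertion 1. Feasibility always gives $x/U\le y\le Ux$. In Case II, by (2), it also gives $y\ge Vx$ whenever $y\ge z'$.

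First let $x\in J^*$. If $y\in\mathcal Z$, then $y\le\zeta(x)$ in Case I and $y\ge\zeta(x)$ in Case II. Hence
$$W_t=(F_t(x)-1)(y-\zeta(x))\ge0.$$
If $y=\hat x/U$ with $\hat x\in\mathcal X$, then $x\le\hat x$, and Lemma 2.2 gives $F_t(x)(cx-y)\le H_t(\hat x)$. We turn to the remaining pairs.

*Case I.* If $x<x_-$, then $y\notin\mathcal Z$ and $W_t=h_t(y)\ge0$. If $x\in J^*$, only $y=c+s$ and $y=1/U$ remain. For the former, both $h_t(y)$ and $y-cx$ are nonnegative. For the latter we use $0<F_t\le1$. If $x>K$, then $y>K/U$, so $h_t(y)\ge c+t-y$ and
$$W_t\ge c(1-x)+t(1-\psi(x))\ge0.$$

*Case II.* If $x\notin[x_-,x_+]$, then $y\notin\mathcal Z\cup\{z'\}$ and $W_t=h_t(y)\ge0$. Let $x\in[x_-,x_+]$. Then $y>\tau b$ and $\lambda_t(x)\ge1/C$. If $y=\tau d$, then $y/x>d$, so $y\ge Vx$ and $W_t\ge1/C-t\ge0$. This settles all pairs with $x>1$.

For $K<x\le1$, the points $z'$ and $\xi_s/U$ are not feasible. The remaining points satisfy $h_t(y)\ge c-y$, because $H_t\ge\gamma$. So $W_t\ge c(1-x)\ge0$.

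Finally let $x\in[x_-,K]$. For small $t_0$, both expressions in (7) increase in $x$. Since $\xi_0<K$,
$$\lambda_t(K)=\frac r{z'-cK}=\frac\gamma{cK-1/U}>1.\tag{8}$$
There are three possibilities.

- If $y\in\mathcal Z\cup\{z'\}$, the claim follows from (7). Indeed, $z=\max\mathcal Z$, and $(y-c+t\psi(x))/(y-cx)$ is nondecreasing in $y>cx$ when $t\le c(1-K)$.
- If $y=\xi_s/U$, then $x\le\xi_s$, and we use the monotonicity of $\lambda_t$ and $\psi\le1$.
- If $y=1/U$ or $y\in\mathcal X/U$, then $h_t(y)\ge\gamma$. By (8), $W_t\ge c\lambda_t(K)(K-x)-t\psi(x)$. This is nonnegative for small $t_0$, since $\psi(x)\le C(K-x)$.

Assertion 2 follows by substitution, using (8) at the node $K$ and the following observation for the switch links in Case II. By (4), the two expressions in (7) agree at $\xi_t$, and the first is the larger at $\xi_s$ for $s>t$. For $s<t$, the second exceeds the first at $\xi_s$ by at most $Ct$, because the first is the larger when $t$ is replaced by $0$.

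In assertion 3 boundedness is clear, so only points $x$ within a fixed distance of $\hat x$ matter. Lemma 2.2 covers the block nodes. At the node $K$ of Case II, $\lambda_t$ is Lipschitz on the left and jumps down on the right, by (8). Near every other point in question, $\lambda_t$ is $C$-Lipschitz on a neighbourhood in $(0,\tau]$ of fixed size. ∎

We can now construct a reference model and its perturbations.

**Theorem 2.4.** *There is a constant $C_0\ge1$ such that, for every family of blocks and every $t\in(0,t_0]$, there is a countably supported consistent measure $\mathbb P_t$ with the following properties.*

(a) *Almost surely, $(x,y)$ is a background pair, a pair of $\mathsf S_t^0$, or a pair of a block or reserve link that does not depend on $t$. Off the background, $\alpha_m=\kappa$.*

(b) *Let $\Sigma$ be a set of block indices, let $\theta\in[0,1]$ and $\eta\ge0$, and suppose that*
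$$\Delta:=\theta\sum_{j\in\Sigma}\ell_j^2\le t/C_0,\qquad\eta\le t/C_0.$$
*Then there is a measure $\widetilde{\mathbb P}$, carried by background pairs and pairs of links, such that:*

- *it gives the same expectation as $\mathbb P_t$ to every call on $y$ with strike outside $\bigcup_{j\in\Sigma}I_j/U$;*
- *$\alpha_m=\kappa+\eta(x\lambda_t(x))^{q-1}$ off the background, and $|\alpha_n|\le\kappa$ in all other cases;*
- *$\mathbb E_{\widetilde{\mathbb P}}[h_t(y)]-\mathbb E_{\mathbb P_t}[h_t(y)]\ge\Delta/C$.*

*Proof.* Let $\eta\le t$ and $w\in[0,1]$. To *load* a link means to put a low mass at $(x,y_1)$ and a high mass at $(x,y_2)$, in the ratio that gives $y$ the mean
$$M(x)=x\big(c+\eta(x\lambda_t(x))^{q-1}\big).$$
For small $t_0$ we have $y_1<M(x)\le y_2$, and $y_2-M(x)\ge1/C$ on block and switch links. We build a finite measure in three steps.

1. For each $j$, load the block link at $x_j$ with low mass $\ell_j$. If $j\in\Sigma$, reduce this to $(1-\theta)\ell_j$ and load each of the links at $x_j\pm\ell_j$ with low mass $\theta\ell_j/2$.
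2. Load $\mathsf S_t^0$ with low mass $1-w$ and $\mathsf S_t^1$ with low mass $w$.
3. Load the reserve links so that the high masses add up to the measure
$$\Xi=C_1\sum_j\ell_j\big(\delta_{Q(x_j-\ell_j)}+\delta_{Q(x_j+\ell_j)}\big)+\Xi'.$$

Here $\Xi'=\frac{\gamma a_0}{c+t-ca_0}\delta_{c+t}$ in Case I and $\Xi'=C_1(\delta_z+\delta_{z'})$ in Case II. For a large constant $C_1$, the first two steps use no more than $\Xi$, so the third is possible. For the point $c+t$ in Case I, this holds because $\lambda_t(a_i)=0$ and $a_1<a_0$. The total mass lies in $[1,C]$.

Let $\rho(\theta,w,\eta)$ be the resulting mass at $y=1/U$. Suppose first that $\eta=0$. Per unit of high mass, a reserve link needs low mass $(y_2-c)/\gamma$ at the node $1$, and $r/\gamma$ at the node $K$. A unit of low mass on the block link at $\hat x$ therefore reduces $\rho$ by $H_0(\hat x)/\gamma$. The reduction due to $\mathsf S_t^0$ exceeds that due to $\mathsf S_t^1$ by
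$$\frac t\gamma\Big(\frac{ca_0-a_0/U}{c+t-ca_0}-\frac{ca_1-a_0/U}{c+t-ca_1}\Big)\qquad\text{or}\qquad t\xi_t\Big(\frac1{z'-c\xi_t}-\frac1{z-c\xi_t}\Big)$$
in Cases I and II respectively, where the second expression uses (4). Both are at least $t/C$. With $\rho_0=\rho(0,0,0)$, (5) now gives
$$\rho(\theta,0,0)\le\rho_0,\qquad\rho(\theta,1,0)\ge\rho_0-C\Delta+t/C.$$

Increasing $\eta$ raises the ratio of high to low mass on the block and switch links. It lowers the ratio of low to high mass on the reserve links. These ratios are $C$-Lipschitz in $\eta$, since their denominators are bounded below. Hence
$$-C\eta\le\rho(\theta,w,\eta)-\rho(\theta,w,0)\le0.$$
If $C_0$ is large, continuity in $w$ yields $w\in[0,1]$ with $\rho(\theta,w,\eta)=\rho_0$.

For this $w$, the $y$-marginal differs from that for $(0,0,0)$ in only one way: for $j\in\Sigma$, mass $\theta\ell_j$ has moved from $x_j/U$ to $(x_j\pm\ell_j)/U$ in equal parts. The two measures thus have the same mass and the same mean of $y$. Normalize them and apply Lemma 2.1 to obtain $\widetilde{\mathbb P}$ and $\mathbb P_t$, with the same $\omega$ and the same background.

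The assertions of (b) follow, the last one from (5). For (a), note that the link $(1;1/U,c+t)$ carries no mass when $w=0$. ∎

## 3. Proofs of the main results

Let $G(\alpha)=\sup_\beta(\alpha\beta-g(\beta))$. This function is nonnegative and vanishes exactly on $[-\kappa,\kappa]$. Put
$$D_\Phi(\mathbb P)=\mathbb E_{\mathbb P}\Big[\Phi-\sum_{n=0}^{N-1}G(\alpha_n)\Big].$$

**Lemma 3.1.** *Let $\Phi$ be continuous, $\mu$ arbitrage-free and $\mathcal K\subset[0,\infty)$. The super-replication price with strikes restricted to $\mathcal K$ is the supremum of $D_\Phi(\mathbb P)$ over the measures that reproduce the prices of these calls.*

This is Theorem 1.3 of [11] for calls. The argument there uses convergence of multinomial prices ([11, Lemma 3.1]), which can fail. Indeed, if all calls are traded and $\mu$ has infinite support, then on any finite tree some butterfly of positive price vanishes, and the price on that tree is $-\infty$. We therefore give the usual minimax argument, as in [5].

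*Proof.* For $\mathcal K=\emptyset$ the statement is [1, Theorem 2.2], after adding a constant to make the payoff nonnegative. Applied to $\Phi-f(S_N)$, it shows that the price equals
$$\inf_f\sup_{\mathbb P}\big(D_\Phi(\mathbb P)+\mu(f)-\mathbb E_{\mathbb P}[f(S_N)]\big).$$
By truncation and $L^1$ approximation, $\mathbb E_{\mathbb P}[G(\alpha_n)]$ is the supremum of $\mathbb E_{\mathbb P}[\beta R_n-g(\beta)]$ over continuous $\mathcal F_n$-measurable $\beta$. So $D_\Phi$ is concave and weakly upper semicontinuous. It is finite precisely on a compact convex set: all measures if $\Lambda>0$, and the consistent ones if $\Lambda=0$. On this set Sion's theorem [12] allows us to exchange the infimum and the supremum, which proves the claim. ∎

The upper bounds rest on the next lemma.

**Lemma 3.2.** *Let $\Omega'\in\mathcal F_{N-1}$. Suppose that $\Gamma:\Omega'\to[-A,A]$ is $A$-Lipschitz in $S_N$, and put*
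$$\Gamma^*(s)=\sup\{\Gamma(S):S\in\Omega',\ S_N=s\},\qquad\sup\emptyset=-\infty.$$
*For every $\varepsilon>0$ there is a set $T$ of at most $C(1+A/\varepsilon)$ points such that $\Gamma^*(s)\le\Gamma^*(s')+\varepsilon$ whenever $s,s'$ lie in the same component of $[u^{-N},u^N]\setminus T$.*

*Proof.* Given the history up to time $N-1$, the price $S_N$ ranges over two closed intervals of length at least $u^{1-N}(1/v-1/u)>0$. Cut $[u^{-N},u^N]$ into at most $C$ windows shorter than this. Each of those intervals that meets a window contains one of the window's endpoints.

On a window we therefore have $\Gamma^*=\max\{\Gamma^+,\Gamma^-\}$, where the two suprema use the intervals containing the right and the left endpoint respectively. The function $\Gamma^+(s)+As$ is nondecreasing, and $\Gamma^-(s)-As$ is nonincreasing. Their finite values lie in $[-CA,CA]$.

With $C(1+A/\varepsilon)$ further cuts we obtain open intervals on which each of these two functions is identically $-\infty$ or oscillates by at most $\varepsilon/2$, and on which $As$ oscillates by at most $\varepsilon/2$. The claim follows. ∎

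*Proof of the upper bounds in Theorem 1.3.* We may assume that $0\le\Phi\le C$. Lemma 3.1 then gives $0\le p^\mu(\Phi)\le p^\mu_L(\Phi)\le C$, so $E_L\le C$.

Let $\Lambda>0$ and $B=\Lambda^{-1/q}\ge1$, and let $(f,\beta)$ satisfy (1). A trade with $g(\beta_n)>u^N|\beta_n|$ loses money on every path, and we cancel it. Thus we may assume that
$$g(\beta_n)\le u^N|\beta_n|,\qquad|\beta_n|\le CB^{q/(q-1)}.$$
For $\theta\in(0,1)$ put $\beta'=(1-\theta)\beta$ and $\|\beta'\|=\max_n|\beta_n'|$. Since $(1-\theta)^{1-q}\ge1+(q-1)\theta$,
$$(1-\theta)g(\beta_n)-g(\beta_n')\ge(q-1)\theta\Lambda|\beta_n'|^q.$$
Set $f_1=(1-\theta)f+\theta\max\Phi+(q-1)\theta$. Then $\mu(f_1)\le\mu(f)+C\theta$, and
$$\Gamma:=\Phi-\sum_n\big(\beta_n'R_n-g(\beta_n')\big)\le f_1(S_N)-(q-1)\theta\big(1+(\|\beta'\|/B)^q\big).\tag{9}$$
So the margin is large on paths with large trades, and a coarse static hedge suffices there.

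Let $\Omega_0=\{\|\beta'\|\le B\}$ and $\Omega_i=\{2^{i-1}B<\|\beta'\|\le2^iB\}$ for $i\ge1$. These sets are empty for $i>C\ln(2B)$. Apply Lemma 3.2 on $\Omega_i$ with
$$A=C2^iB,\qquad\varepsilon=(q-1)\theta\,2^{(i-1)q}.$$
By (9), the corresponding envelope satisfies $\Gamma^*\le f_1-\varepsilon$. Let $T$ be the union of the resulting sets and $\{u^{-N},u^N\}$. Then
$$|T|\le C\sum_{0\le i\le C\ln(2B)}\big(1+2^{i(1-q)}B/\theta\big)\le CB/\theta.$$
Moreover, $\Gamma\le\inf_Of_1$ whenever $S_N$ lies in a component $O$ of $[u^{-N},u^N]\setminus T$.

Define a continuous function $f_2$ as follows. It equals $f_1$ on $T$. On each $O$ it equals $\inf_Of_1$, except on two short end intervals where it is linear. Then $f_2(S_N)\ge\Gamma$, so $(f_2,\beta')$ super-replicates $\Phi$. If the end intervals are short enough, then $f_2\le f_1+\theta$.

The function $f_2$ is a portfolio of cash and at most $3|T|\le C_2B/\theta$ calls, and $\mu(f_2)\le\mu(f)+C\theta$. Take $\theta=C_2B/L$ if this is less than one, and use $E_L\le C$ otherwise. This gives $E_L\le C\min\{1,B/L\}$.

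Now let $\kappa\ge\kappa^*$ and $\Lambda\ge0$. Then $|R_n|\le\kappa$ for $n\ge1$, so all trades after time $0$ may be cancelled. The term $\beta_0R_0-g(\beta_0)$ is affine in $S_N$ and has nonpositive $\mu$-integral, so it may be absorbed into $f$. Apply Lemma 3.2 once, with $\Gamma=\Phi$ and $\varepsilon=\theta$, and construct $f_2$ from $f_1=f+\theta$. This gives $E_L\le C/L$. ∎

*Proof of the lower bounds in Theorem 1.3.* We first show that $E_L\ge1/(CL)$ for every $\kappa$. Divide $[vu^{N-1},u^N]$ into $2L$ equal intervals. Take the binomial martingale with gross returns $u^{\pm1}$, and modify its last step from the state $u^{N-1}$. There the upward move is to be uniform on the $2L$ midpoints, with the probability that keeps the martingale property. This probability does not depend on $L$.

Let $\mu$ be the terminal law, and let $\Phi$ be the distance from $S_N$ to the set of midpoints. This payoff is a portfolio of cash and calls, so $p^\mu(\Phi)\le\mu(\Phi)$. Any $L$ strikes miss the interiors of at least $L$ of the intervals. Move the mass of each corresponding midpoint to the two endpoints in equal parts. This preserves the martingale property and the $L$ call prices, and it raises the expected payoff by at least $1/(CL)$. Lemma 3.1 gives the claim.

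Now let $\kappa<\kappa^*$, and assume first that $\Lambda\le\Lambda_0:=t_0^q/(qC_0)$. Divide $J$ into $2L$ equal blocks, and put
$$t=\max\{(qC_0\Lambda)^{1/q},\ t_0/L\},\qquad\eta=q\Lambda t^{1-q},\qquad\beta(x)=x\lambda_t(x)/t.$$
Then $t\le t_0$, $\eta\le t/C_0$ and $\Lambda\le t^q$. Let $\mu$ be the law of $S_N$ under $\mathbb P_t$; it is arbitrage-free.

By assertion 3 of Lemma 2.3, for a large constant $C$ the Lipschitz function
$$\chi(x)=\sup_{0<x'\le\tau}\big(\Lambda\beta(x')^q-C|x-x'|\big)$$
satisfies $\chi\ge\Lambda\beta^q$, with equality at all nodes and for $x\le\tau/(uv)$. Consider the $C$-Lipschitz payoff $\Phi=\psi(x)-\chi(x)$. For every path with $y\in\mathcal Y$,
$$\frac{h_t(y)}t+\beta(x)R_m-g(\beta(x))-\Phi=\frac{W_t(x,y)}t+\chi(x)-\Lambda\beta(x)^q\ge0.\tag{10}$$
Integrate (10) under any measure with terminal law $\mu$, and use $\beta\alpha_m-g(\beta)\le G(\alpha_m)$. Lemma 3.1 yields
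$$p^\mu(\Phi)\le\mathbb E_{\mathbb P_t}[h_t(y)]/t.\tag{11}$$

Take any $L$ strikes and express them in the coordinate $y$. Choose a set $\Sigma$ of $L$ indices for which $I_j/U$ contains no strike. With $\theta=\min\{1,16t_0/(C_0|J|^2)\}$ we have
$$\frac1{CL}\le\Delta=\frac{\theta|J|^2}{16L}\le\frac t{C_0}.$$
The measure $\widetilde{\mathbb P}$ of Theorem 2.4 reproduces the prices of the chosen calls, and (10) is an equality $\widetilde{\mathbb P}$-a.s.

Where $\beta(x)>0$, we have $\alpha_m=\kappa+q\Lambda\beta^{q-1}=g'(\beta)$. Where $\beta(x)=0$, we have $|\alpha_m|\le\kappa$. In both cases $G(\alpha_m)=\beta\alpha_m-g(\beta)$, and the penalties at all other times vanish. Hence $D_\Phi(\widetilde{\mathbb P})=\mathbb E_{\widetilde{\mathbb P}}[h_t(y)]/t$. The strikes were arbitrary, so Lemma 3.1 and (11) give
$$p_L^\mu(\Phi)-p^\mu(\Phi)\ge\frac1{CLt}\ge\frac1C\min\{1,\Lambda^{-1/q}/L\}.$$

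It remains to normalize the payoff and to remove the restriction on $\Lambda$. Scaling (1) shows that the prices of $\Phi/A$ with coefficient $\Lambda$ are $1/A$ times the prices of $\Phi$ with coefficient $\Lambda A^{1-q}$. Choose a constant $A\ge1$ that exceeds the Lipschitz bound above and satisfies $A^{1-q}\le\Lambda_0$. The construction with coefficient $\Lambda A^{1-q}$ then gives the result for every $\Lambda\in[0,1]$. ∎

*Proof of Theorem 1.4.* Let $\Phi=\psi(x)$. In Case I this is a constant multiple of a call on $S_m$, and for $\Lambda=0$ the prices are positively homogeneous. We may assume that $\varepsilon_1=1$.

Take an infinite family of blocks with $\ell_1\ge\ell_2\ge\dots$, and put
$$t_i=\min\{t_0,C_0\ell_{i+1}^2\},\qquad\mathbb P=\sum_{i\ge1}(\varepsilon_i-\varepsilon_{i+1})\mathbb P_{t_i}.$$
Consistency means that $|\mathbb E_{\mathbb P}[1_AR_n]|\le\kappa\mathbb P(A)$ for all $n$ and all $A\in\mathcal F_n$, so it is preserved by mixtures. The law $\mu$ of $S_N$ under $\mathbb P$ is therefore arbitrage-free.

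Fix $t\in(0,t_0]$. Under every consistent measure, $\lambda_t(x)(y-cx)$ has nonpositive expectation. Under $\mathbb P$ its expectation is zero, by Theorem 2.4(a). Lemma 3.1, Lemma 2.3 and Theorem 2.4(a) thus give
$$p^\mu(\Phi)\le\frac{\mathbb E_{\mathbb P}[h_t(y)]}t=\mathbb E_{\mathbb P}[\Phi]+\frac{\mathbb E_{\mathbb P}[W_t]}t\le\mathbb E_{\mathbb P}[\Phi]+C\sum_{i:\,t_i<t}(\varepsilon_i-\varepsilon_{i+1}).$$
Letting $t\downarrow0$, we obtain $p^\mu(\Phi)\le\mathbb E_{\mathbb P}[\Phi]$.

Now take any $L$ strikes. For some $j\le L+1$, the interval $I_j/U$ contains none of them. For $i\ge L$ we have $t_i/C_0\le\ell_j^2$. We may therefore apply Theorem 2.4(b) with $t=t_i$, $\Sigma=\{j\}$, $\eta=0$ and $\Delta=t_i/C_0$.

The resulting measure $\widetilde{\mathbb P}_i$ is consistent and gives the chosen calls the same prices as $\mathbb P_{t_i}$. Under both measures, $W_{t_i}=0$ and $\lambda_{t_i}(x)(y-cx)$ has mean zero. Hence
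$$\mathbb E_{\widetilde{\mathbb P}_i}[\Phi]-\mathbb E_{\mathbb P_{t_i}}[\Phi]\ge\frac\Delta{Ct_i}=\frac1{CC_0}.$$
Replace $\mathbb P_{t_i}$ by $\widetilde{\mathbb P}_i$ in the mixture for all $i\ge L$. These indices have total weight $\varepsilon_L$. By Lemma 3.1,
$$p_L^\mu(\Phi)\ge\mathbb E_{\mathbb P}[\Phi]+\varepsilon_L/C\ge p^\mu(\Phi)+\varepsilon_L/C.\qquad∎$$
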